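\documentclass[aps,10pt,onecolumn,prx,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EP}{E_{\mathrm P}}
\newcommand{\EPr}{E_{\mathrm P}^{\infty}}
\newcommand{\ECW}{E_{\mathrm{CW}}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Entanglement of purification for two qubits: unbounded regularization and failure of the ensemble formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no fixed number of copies determines the regularized entanglement of purification, even on separable states of two qubits. For every $n$ we give such a state, depending on $n$, whose entanglement of purification is exactly additive on up to $n$ copies but is not additive asymptotically. We then consider two-qubit Werner states with singlet weight $f\to0$. For every fixed number of copies, the optimal cost per copy is $\ln2-18f^2+o(f^2)$ nats. The best single-letter ensemble bound of Chen and Winter equals $\ln2-54f^2+o(f^2)$, whereas the regularized cost is at most $\ln2-(80-9\ln3)f^2+o(f^2)$. Since $80-9\ln3>70$, this quantum analogue of Wyner's formula also fails to give the regularized cost.
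\end{abstract}

\maketitle

\section{Introduction}

Two parties who share entanglement, but can hardly communicate, must pay in entanglement for every correlation they create. Terhal, Horodecki, Leung, and DiVincenzo~\cite{THLD} showed that the price of many copies of $\rho$ is the regularized entanglement of purification,
\[
 \EPr(\rho)=\lim_{n\to\infty}\frac1n\EP(\rho^{\otimes n}).
\]
The same limit governs visible compression of mixed states~\cite{Hayashi} and the advantage of dense coding~\cite{HP}. Whether it can be replaced by a finite optimization has been a central question about all three tasks.

Chen and Winter~\cite{CW} proved the upper bound
\begin{equation}\label{eq:CW}
 \EPr(\rho)\le\ECW(\rho):=\inf_{\rho=\sum_jp_j\rho_j}\ \sum_jp_j\bigl[\EP(\rho_j)+D(\rho_j\Vert\rho)\bigr],
\end{equation}
where the infimum is over finite ensembles. They asked for a tractable expression for $\EPr$ that would extend Wyner's formula for classical correlations~\cite{Wyner}. Baghali Khanian and Negari~\cite{BKN} combined \eqref{eq:CW} with an exact single-copy calculation to prove $\EPr<\EP$ for two-qubit Werner states with singlet weight $1/64\le f<f_\ast\approx0.017$. They also refuted a lemma in an earlier claimed proof~\cite{Krohn}. Their paper leaves open how many copies are needed to see the violation, and what the regularized value is.

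Nonadditivity rules out only the simplest formula. Two natural candidates survive it. First, a bounded number of copies might suffice in each dimension. Two copies already reveal nonadditivity at R\'enyi orders below one~\cite{NK}. Second, the single-letter bound \eqref{eq:CW} might be an equality, as its classical counterpart is. Here we disprove both for separable states of two qubits.

Entropies are in nats, and $h(r)=\ln2-r^2/2+O(r^4)$ is the entropy of a qubit with Bloch vector of length $r$. For $0\le\varepsilon\le1$, let
\begin{equation}\label{eq:rhoeps}
 \rho_\varepsilon=\frac{I-\proj{v_\varepsilon}}3,\qquad
 \ket{v_\varepsilon}=\sqrt{\tfrac{1+\varepsilon}2}\,\ket{01}-\sqrt{\tfrac{1-\varepsilon}2}\,\ket{10}.
\end{equation}

\begin{theorem}\label{thm:hidden}
For every $n$ there is $\varepsilon_n>0$ such that, for $0<\varepsilon<\varepsilon_n$, the separable state $\rho_\varepsilon$ satisfies
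\[
 \EP(\rho_\varepsilon^{\otimes k})=k\,h(\varepsilon/3)\quad(1\le k\le n),
 \qquad\text{but}\qquad \EPr(\rho_\varepsilon)<h(\varepsilon/3).
\]
\end{theorem}

\begin{theorem}\label{thm:werner}
Let $W(f)$ be the two-qubit Werner state with singlet weight $f$. As $f\to0$,
\begin{align}
 \tfrac1n\EP(W(f)^{\otimes n})&=\ln2-18f^2+o(f^2)\qquad\text{for each fixed }n,\label{eq:18}\\
 \ECW(W(f))&=\ln2-54f^2+o(f^2),\label{eq:54}\\
 \EPr(W(f))&\le\ln2-(80-9\ln3)f^2+o(f^2),\label{eq:70}
\end{align}
where $80-9\ln3\approx70.11$. In particular, for each $n$ and all sufficiently small $f>0$,
\[
 \EPr(W(f))<\ECW(W(f))<\tfrac1n\EP(W(f)^{\otimes n}).
\]
\end{theorem}

In both theorems the state depends on $n$ while its dimension stays fixed. For comparison, the constructions showing that quantum and private capacities need unboundedly many channel uses~\cite{Cubitt,ES} have dimensions that grow with the number of uses. Regularization was recently shown to be necessary for visible compression~\cite{Polloreno}. For channel relative entropy, failure at one copy implies failure at every block length~\cite{XuFang}. We know of no earlier result that excludes every block length for $\EP$.

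The main work is a lower bound on $\EP$ for arbitrarily many copies. We perturb around $W(0)$, whose cost is known exactly~\cite{ChristandlWinter}, and classify all optimal purifications of $W(0)^{\otimes n}$. Each assigns the purifier of every pair wholly to one party. These purifications are rigid, because a new Schmidt component of weight $t$ costs entropy of order $t\ln(1/t)$. Such logarithmic terms are a familiar tool for quantum capacities~\cite{Siddhu}, and the one-copy rigidity is related to the indivisible qubit channels of Ref.~\cite{WolfCirac}. Perturbations of $W(0)$ at R\'enyi order two were studied in Ref.~\cite{Faraji}.

Section~\ref{sec:prelim} fixes notation. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion} gives consequences and open problems. Two longer calculations are in the appendices.

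\section{Preliminaries}\label{sec:prelim}

\subsection{Purification and regularization}

For a unit vector $\psi$ on $AA'BB'$, let $S(\psi)$ be its entanglement entropy across $AA':BB'$. Then $\EP(\rho)$ is the minimum of $S(\psi)$ over purifications of $\rho_{AB}$. We use the following facts from Ref.~\cite{THLD}. The minimum is attained with ancilla dimensions bounded in terms of $\dim AB$. The function $\EP$ is continuous, subadditive, nonincreasing under local channels, and at most $\min\{S(A),S(B)\}$. We also use \eqref{eq:CW}, which follows from Theorem~3 of Ref.~\cite{CW}. Appendix~A$'$ of Ref.~\cite{Krohn} gives a detailed proof that does not involve the refuted lemma.

The number of copies is fixed in every asymptotic statement, and implied constants may depend on it.

\subsection{Werner states and split purifications}

Let $\ket s$ be the singlet, $N=\proj s$, and $\Pi=I-N$. Then
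\[
 W(f)=fN+u\Pi,\qquad u=\frac{1-f}3,\qquad W_0:=W(0)=\frac\Pi3 .
\]
These states are separable for $f\le1/2$. In the triplet basis $\ket a=\sigma_a^A\ket s$, $a=1,2,3$,
\begin{equation}\label{eq:JT}
 \sigma_a^A=J_a+T_a,\qquad \sigma_a^B=J_a-T_a,\qquad
 T_a=\ket a\!\bra s+\ket s\!\bra a,\qquad \bra aJ_c\ket b=-i\epsilon_{abc},
\end{equation}
and $J_a\ket s=0$. The vector $\varphi=3^{-1/2}\sum_a\ket a_{AB}\ket a_C$ purifies $W_0$. The four vectors $\varphi,\sigma_a^A\varphi$ are orthonormal, and
\begin{equation}\label{eq:phi}
 \bra\varphi\sigma_a^A\sigma_b^B\ket\varphi=\tfrac13\delta_{ab},\qquad
 N\varphi=0,\qquad N\sigma_a^A\varphi=3^{-1/2}\ket s\ket a .
\end{equation}

For $n$ pairs, put $d=2^n$. Fix ancillas large enough to contain an optimal purification of every state of $n$ pairs, as well as all $n$ qutrits $C_i$. Let $L\subseteq\{1,\dots,n\}$ have complement $R$. A purification of $\rho^{\otimes n}$ is \emph{$L$-split} if it is the product of a purification of the pairs in $L$ by $B'$ and a purification of the pairs in $R$ by $A'$. Its entropy is $|L|S(\rho_A)+|R|S(\rho_B)$. For $W_0^{\otimes n}$ we take
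\[
 \psi_L=\varphi_L\otimes\varphi_R,\qquad A'=C_R\oplus A'_\perp,\qquad B'=C_L\oplus B'_\perp,
\]
where $\varphi_L=\bigotimes_{i\in L}\varphi_i$. These decompositions divide $A'B'$ into four \emph{ancilla sectors}.

\subsection{Schmidt blocks}

The vector $\psi_L$ is maximally entangled with Schmidt rank $d$. Let $\Pi_A,\Pi_B$ project onto its Schmidt supports. These projectors preserve the ancilla sectors. We regard vectors as matrices across the cut, in bases where $\psi_L=d^{-1/2}I_d\oplus0$. The blocks of a vector $\eta$ are
\[
 \eta_{11}=\Pi_A\Pi_B\eta,\quad \eta_{21}=(I-\Pi_A)\Pi_B\eta,\quad
 \eta_{12}=\Pi_A(I-\Pi_B)\eta,\quad \eta_{22}=(I-\Pi_A)(I-\Pi_B)\eta .
\]
The range of $\Pi_B$ consists of the vectors
\begin{equation}\label{eq:range}
 \sum_QQ^A\varphi_L\otimes v_Q,\qquad v_Q\in A'A_RB_R,
\end{equation}
where $Q$ runs over Pauli strings on $L$. The range of $\Pi_A$ has the mirrored description.

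For a Pauli string $P=P_L\otimes P_R$, put $X_P=P_L^AP_R^B$. Then $X_P\psi_L=\hat P/\sqrt d$ lies in the $11$ block. The matrices $\hat P$ are Hermitian, with $\Tr\hat P\hat P'=d\,\delta_{PP'}$. We write $\tr$ for the normalized trace.

\section{A regularized cost below the finite-copy value}\label{sec:upper}

The states $\rho_\varepsilon$ have two equally good split purifications. A small bias makes one of them cheaper, and a bias of the opposite sign favors the other.

\begin{proposition}\label{prop:eps}
For $0<\varepsilon\le1$, the state $\rho_\varepsilon$ is separable, both of its marginals have entropy $h(\varepsilon/3)$, and
\[
 \EPr(\rho_\varepsilon)\le\tfrac23\ln2+\tfrac13h(\varepsilon)<h(\varepsilon/3).
\]
\end{proposition}

\begin{proof}
The partial transpose of $\proj{v_\varepsilon}$ has norm at most one. Hence $\rho_\varepsilon$ has positive partial transpose and is separable~\cite{HHH}. Its marginals have Bloch components $\mp\varepsilon/3$ along $z$. It is the average of
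\[
 \rho_\pm=\rho_\varepsilon\pm\tfrac\varepsilon3\bigl(\proj{00}-\proj{11}\bigr).
\]
The $B$ marginal of $\rho_+$ and the $A$ marginal of $\rho_-$ have Bloch length $\varepsilon$, so $\EP(\rho_\pm)\le h(\varepsilon)$. Also $D(\rho_\pm\Vert\rho_\varepsilon)=\frac23[\ln2-h(\varepsilon)]$. The first inequality now follows from \eqref{eq:CW}, and the second from strict concavity of $h$.
\end{proof}

For Werner states, a small singlet weight leaves room for local noise. Alice can use this noise to remove a bias that made the purification cheaper.

\begin{proposition}\label{prop:damping}
As $f\to0$, $\EP(W(f))\le\ln2-18f^2+O(f^3)$ and $\ECW(W(f))\le\ln2-54f^2+O(f^3)$.
\end{proposition}

\begin{proof}
Let $\omega_y=W(f)+y(\proj{00}-\proj{11})$ with $0\le y=O(f)$. Put $b=(u+f)/2$ and $c=(u-f)/2$. Consider amplitude damping on $A$ that takes $\ket0$ to $\ket1$ with probability $g/(1+g)$. The preimage of $\omega_y$ has diagonal
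\[
 \bigl((1+g)(u+y),\ (1+g)b,\ b-g(u+y),\ u-y-gb\bigr)
\]
and coherence $\sqrt{1+g}\,c$ between $\ket{01}$ and $\ket{10}$. Since $b^2-c^2=uf$, it is a state for small $f$ when $g=uf/[b(u+y)]=6f+O(f^2)$. Its $A$ marginal has Bloch length $6f+2y+O(f^2)$. Monotonicity under local channels gives
\[
 \EP(\omega_y)\le\ln2-\tfrac12(6f+2y)^2+O(f^3).
\]
Taking $y=0$ proves the first bound. The states $\omega_{\pm y}$ are locally unitarily equivalent, average to $W(f)$, and satisfy $D(\omega_{\pm y}\Vert W(f))=3y^2+O(f^3)$. Taking $y=6f$ proves the second.
\end{proof}

Two pairs allow a further saving. Give the purifier of the first pair to Bob and that of the second to Alice. Each party can then use the purifier it holds to control the noise it applies to the other pair.

\begin{lemma}\label{lem:dimer}
For small $f$ there is a state $\mu$ of two pairs with a purification $\Psi$ of Schmidt rank four, whose nonzero Schmidt probabilities are $\frac14+O(f)$, such that
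\begin{equation}\label{eq:dimer}
 S(\Psi)=\ln4-216f^2+O(f^3),\qquad
 D\bigl(\mu\Vert W(f)^{\otimes2}\bigr)=(56+18\ln3)f^2+o(f^2).
\end{equation}
In $\mu$, each pair is a singlet with probability $f+O(f^2)$, and both are singlets with probability $9f^2+O(f^3)$.
\end{lemma}

Appendix~\ref{app:dimer} gives $\Psi$ explicitly and proves the lemma. The state $\mu$ has too many double singlets, so we dilute this excess by permuting a large block. Random permutations serve a similar purpose for entanglement cost in Ref.~\cite{Wyderka}.

\begin{proposition}\label{prop:70}
The bound \eqref{eq:70} holds.
\end{proposition}

\begin{proof}
Fix an even $M\ge100$, and write $W=W(f)^{\otimes M}$ and $c_\ast=80-9\ln3$. Let $\Psi'$ be the normalized projection of $\Psi^{\otimes M/2}$ onto the subspace with at most two physical singlets, and let $\mu'$ be its marginal. The discarded probability is $O(f^3)$.

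The Schmidt coefficients therefore change by $O(f^{3/2})$. The leading $2^M$ probabilities are uniform up to $O(f)$, and the others have total weight $O(f^3)$. Hence the entropy changes by $O(f^{5/2})$. The projector commutes with $W$, and its complement also has weight $O(f^3)$ in $W$. Data processing then gives $D(\mu'\Vert W)\le\frac M2D(\mu\Vert W(f)^{\otimes2})+O(f^3)$. By \eqref{eq:dimer},
\begin{equation}\label{eq:block}
 \EP(\mu')+D(\mu'\Vert W)\le M(\ln2-c_\ast f^2)+o(f^2).
\end{equation}

Average $\mu'$ over permutations of the pairs and over independent Clifford rotations $U\otimes U$ of each pair. These operations preserve both terms on the left of \eqref{eq:block}. On the subspace with $k$ singlets, the average $\bar\mu$ equals $w_kW$, where
\[
 w_0=1+O(f^2),\quad w_1=1+O(f),\quad w_2=1+\frac8{M-1}+O(f),\quad w_k=0\quad(k\ge3).
\]
Put $p=M^{-1/2}$, which exceeds $8/(M-1)$. For small $f$, the operator $\nu=[W-(1-p)\bar\mu]/p$ is a state. Bounding relative entropy by the $\chi^2$ divergence gives
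\[
 D(\nu\Vert W)\le\frac1{p^2}\binom M2\frac{64f^2}{(M-1)^2}+O(f^3)\le\frac{64f^2}{p^2}+O(f^3).
\]
Apply \eqref{eq:CW} to $W$, using $\nu$ with weight $p$ and the rotated and permuted copies of $\mu'$ with total weight $1-p$. Since $\EP(\nu)\le M\ln2$, we obtain
\[
 \liminf_{f\to0}\frac{\ln2-\EPr(W(f))}{f^2}\ge(1-M^{-1/2})\,c_\ast-64M^{-1/2}.
\]
Now let $M\to\infty$.
\end{proof}

\section{Optimality for finitely many copies}\label{sec:lower}

We first find all optimal purifications at $W_0$ and describe their first-order deformations. Compactness then reduces both lower bounds to an analysis near some $\psi_L$.

\subsection{The optimal purifications at the endpoint}

\begin{lemma}\label{lem:endpoint}
Every purification $\psi$ of $W_0^{\otimes n}$ has $S(\psi)\ge\ln d$. Equality holds exactly when $\psi$ is $L$-split for some $L$.
\end{lemma}

\begin{proof}
Exchanging $A$ and $B$ fixes $\psi$. Thus $S(AB')=S(BB')=S(AA')$, and
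\begin{equation}\label{eq:cmi}
 0\le I(A':B'|A)=2S(\psi)-S(A)-S(B).
\end{equation}
This is the argument of Ref.~\cite{ChristandlWinter}. Split purifications attain the bound.

Suppose that equality holds. By the structure theorem for vanishing conditional mutual information~\cite{HJPW}, there is a decomposition $A=\bigoplus_ja_j\otimes b_j$ in which $\psi_{A'AB'}=\bigoplus_jp_j\,\omega_j^{A'a_j}\otimes\tilde\omega_j^{b_jB'}$. The purifying system $B$ has full rank, so
\[
 B=\bigoplus_j\tilde a_j\otimes\tilde b_j,\qquad
 \psi=\sum_j\sqrt{p_j}\;\alpha_j^{A'a_j\tilde a_j}\otimes\beta_j^{B'b_j\tilde b_j}.
\]
The map $\Lambda(X)=d\,\Tr_B[(I\otimes X)W_0^{\otimes n}]$ multiplies a Pauli string of weight $k$ by $3^{-k}$. It sends the projector onto the $j$th summand of $B$ to the corresponding projector on $A$. But $\Lambda$ preserves the trace and strictly decreases the Hilbert--Schmidt norm of every nonscalar operator. Hence there is only one summand.

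It follows that $\Lambda=\Lambda_a\otimes\Lambda_b$, and $\Lambda^2=\Lambda_a\Lambda_a^\dagger\otimes\Lambda_b\Lambda_b^\dagger$ on $A=a\otimes b$. Both factors of $\Lambda^2$ are self-adjoint and fix the identity. Their eigenvalues are therefore powers of $1/9$, and the eigenvalue $1$ is simple.

The $1/9$ eigenspace of $\Lambda^2$ is the Lie algebra $\bigoplus_i\mathfrak{sl}_2$ spanned by strings of weight one. By the preceding paragraph, it is the direct sum of a part acting on $a$ and a part acting on $b$. These parts commute, so they are ideals. Each is thus a sum over a set of sites, which gives $a=A_R$ and $b=A_L$. Since $\Lambda$ is invertible and preserves the algebra of any set of sites, $\tilde a=B_R$ and $\tilde b=B_L$. Hence $\psi$ is $L$-split.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $\xi$ be a vector such that
\begin{enumerate}
\item[(i)] $\xi_{22}=0$;
\item[(ii)] $\Tr_{A'B'}(\ket\xi\!\bra{\psi_L}+\ket{\psi_L}\!\bra\xi)=0$;
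\item[(iii)] $\operatorname{Re}\bra\xi(Y_A+Y_B)\ket{\psi_L}=0$ for all anti-Hermitian $Y_A$ on $A'$ and $Y_B$ on $B'$.
\end{enumerate}
Then $\xi=\xi_A+\xi_B$, where $\xi_A=\Pi_B\xi_A$ lies in the sector $A'_\perp C_L$ and $\xi_B=\Pi_A\xi_B$ lies in the sector $C_RB'_\perp$. If also $\Pi^{\otimes n}\xi=\xi$, then $\xi=0$.
\end{lemma}

\begin{proof}
Condition (i) holds separately in each ancilla sector. It removes the sector $A'_\perp B'_\perp$ and gives the stated form in the two mixed sectors.

The remaining component is $\xi_0=O\psi_L$, with $O=O\Pi^{\otimes n}$ acting on $AB$. By (ii), $O$ is anti-Hermitian, so it is supported on the triplets. Hence $\xi_0=Y\psi_L$ for an anti-Hermitian $Y$ on $C_RC_L$.

For an operator $Z$ on $C_L$, let $q_L(Z)$ be the component of $Z\varphi_L$ orthogonal to all vectors $X^A\varphi_L$. Define $q_R$ by exchanging the parties. The vector $Z\varphi_L$ contains no singlet, while \eqref{eq:phi} shows that $X^A\varphi_L$ contains one unless $X$ is scalar. Thus the kernels of $q_L$ and $q_R$ are the scalars. Condition (i) reads $(q_R\otimes q_L)(Y)=0$, so $Y=Y_A\otimes I+I\otimes Y_B$. Both terms can be chosen anti-Hermitian, and (iii) gives $\xi_0=0$.

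Finally, suppose that $\xi$ contains no singlet. By \eqref{eq:phi} and \eqref{eq:range}, $\xi_A=\varphi_L\otimes v$ with $v$ in the triplets on $R$. Then $\xi_A=(V-V^\dagger)\psi_L$ for a map $V:C_R\to A'_\perp$, and (iii) gives $\xi_A=0$. The same argument applies to $\xi_B$.
\end{proof}

\subsection{Exact additivity at rank three}

For a unit vector $\psi$, let $t=t(\psi)$ be the sum of all but the $d$ largest Schmidt probabilities. Let $e(\psi)$ be the entropy of those $d$ probabilities after normalization. Grouping the tail gives
\begin{equation}\label{eq:tail}
 S(\psi)\ge e(\psi)+t\ln\frac1{dt}.
\end{equation}
The function $e$ is smooth near $\psi_L$, where the leading probabilities are separated from the tail.

There is a matrix $\tilde\psi$ of rank at most $d$ at distance $\sqrt t$ from $\psi$. Near $\psi_L$ it satisfies $\tilde\psi_{22}=\tilde\psi_{21}\tilde\psi_{11}^{-1}\tilde\psi_{12}$. For $\eta=\psi-\psi_L$ and $\delta=\norm\eta$, this gives
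\begin{equation}\label{eq:schur}
 \eta_{22}=\sqrt d\,\eta_{21}\eta_{12}+O(\delta^3+\sqrt t).
\end{equation}
The weaker estimate $\eta_{22}=O(\delta^2+\sqrt t)$ holds uniformly when $\psi_L$ is replaced by a nearby vector of Schmidt rank $d$, with blocks defined by that vector.

\begin{proposition}\label{prop:rank3}
For every $n$, all two-qubit states $\rho$ of rank three in some neighborhood of $W_0$ satisfy
\[
 \EP(\rho^{\otimes n})=n\min\{S(\rho_A),S(\rho_B)\}.
\]
\end{proposition}

\begin{proof}
Suppose that the left side is smaller along a sequence $\rho\to W_0$, and let $\psi$ be optimal purifications. Since $S(\psi)\le\ln d$, Lemma~\ref{lem:endpoint} lets us pass to a subsequence on which $\psi\to\psi_L$, after local unitaries on the ancillas. Let $\psi'$ be the $L$-split purification of $\rho^{\otimes n}$ nearest to $\psi$. Put $\eta=\psi-\psi'$ and $\delta=\norm\eta$. Then $\delta\to0$, and $\delta>0$ because $S(\psi)<S(\psi')$.

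We claim that $\delta^2=O(t)$. Otherwise $\sqrt t/\delta\to0$ along a subsequence on which $\eta/\delta$ converges to a unit vector $\xi$. The estimate on $\eta_{22}$ gives (i) of Lemma~\ref{lem:tangent}. Equality of the marginals of $\psi$ and $\psi'$ gives (ii), and the choice of $\psi'$ gives (iii). Because $\rho$ has rank three, its support projector tends to $\Pi$, so $\Pi^{\otimes n}\xi=\xi$. The lemma gives $\xi=0$, which proves the claim.

Let $\tau$ be the $AA'$ marginal of $\psi'$. Since $\psi'$ is split,
\[
 \bigl(\ln\tau+S(\psi')\bigr)\psi'=H\psi',\qquad
 H=S(\psi')+\sum_{i\in L}\ln\rho_{A_i}+\sum_{i\in R}\ln\rho_{B_i}.
\]
The operator $H$ is uniformly bounded and acts only on $AB$. The derivative of $e$ at $\psi'$ in the direction $\eta$ is $-2\operatorname{Re}\bra{\psi'}H\ket\eta$. As $\psi$ and $\psi'$ have the same marginal on $AB$, this equals $\bra\eta H\ket\eta=O(\delta^2)$. Taylor's theorem gives $e(\psi)\ge S(\psi')-O(t)$. By \eqref{eq:tail}, and since $t\to0$, we eventually have $S(\psi)\ge S(\psi')$. This is a contradiction.
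\end{proof}

Applying this proposition to each $k\le n$, together with Proposition~\ref{prop:eps}, proves Theorem~\ref{thm:hidden}.

\subsection{The optimum for Werner states}

A Werner state with $f>0$ has rank four, and the deformations $\xi_A,\xi_B$ become available. The next lemma limits the entropy they can save.

\begin{lemma}\label{lem:second}
Consider a sequence $f\to0$ and unit vectors $\psi\to\psi_L$ with marginals $\rho$ on $AB$. Suppose that $\kappa^2:=D(\rho\Vert W(f)^{\otimes n})\to0$, and put $r^2=\sum_{P\ne I}(\Tr\rho X_P)^2$. Then
\begin{equation}\label{eq:crude}
 \ln d-e(\psi)\le\bigl(\tfrac12+o(1)\bigr)\bigl(r+O(f+\kappa^2+t)\bigr)^2 .
\end{equation}
Suppose in addition that $\kappa=O(f)$, that $t=o(f^2)$, and that either $n=1$ or $\rho=W(f)^{\otimes n}$. Then
\begin{equation}\label{eq:fine}
 \ln d-e(\psi)\le\tfrac12\bigl(r+6\sqrt n\,f\bigr)^2+o(f^2).
\end{equation}
\end{lemma}

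The proof is in Appendix~\ref{app:second}. Double singlets have probability of order $f^2$, which confines each party's first-order deformation to one pair at a time. A single pair contributes a bias of at most $6f$. The remaining contributions couple a pair in $L$ to pairs in $R$, as in Lemma~\ref{lem:dimer}. They must cancel when the marginal is exactly $W(f)^{\otimes n}$.

\begin{proposition}\label{prop:lower}
For every fixed $n$, as $f\to0$,
\[
 \EP(W(f)^{\otimes n})\ge n(\ln2-18f^2)-o(f^2),\qquad
 \ECW(W(f))\ge\ln2-54f^2-o(f^2).
\]
\end{proposition}

\begin{proof}
It suffices to prove each bound on a subsequence of any given sequence $f\to0$.

For the first bound, take optimal purifications $\psi$. They satisfy $S(\psi)\le\ln d$, so we may assume $\psi\to\psi_L$. Here $r=\kappa=0$. Equations \eqref{eq:tail} and \eqref{eq:crude} give $t\ln(1/dt)=O(f^2+t^2)$, and hence $t=o(f^2)$. Now \eqref{eq:tail} and \eqref{eq:fine} give $S(\psi)\ge\ln d-18nf^2-o(f^2)$.

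For the second bound, note that $\ECW(W(f))\ge\min_\rho[\EP(\rho)+D(\rho\Vert W(f))]$. Take a minimizer $\rho$ and an optimal purification $\psi$ of it. Comparison with $\rho=W(f)$ gives
\begin{equation}\label{eq:apriori}
 S(\psi)+\kappa^2\le\ln2 .
\end{equation}
Let $r$ be the Bloch length of either marginal of $\rho$. The Gibbs variational principle gives, for every $\theta$,
\begin{equation}\label{eq:gibbs}
 \kappa^2\ge\theta r-\ln\Tr e^{\ln W(f)+\theta\sigma_3^A}
 \ge\theta r-\ln\bigl[2u\cosh\theta+u\,e^{\theta^2/\ln(u/f)}+f\bigr].
\end{equation}
Indeed, the exponent has eigenvalues $\ln u\pm\theta$ on $\ket{00},\ket{11}$. Its remaining block has diagonal $(\ln u,\ln f)$ and off-diagonal entries $\theta$. The eigenvalues of that block are at most $\ln u+\theta^2/\ln(u/f)$ and $\ln f$, respectively.

Pass to a subsequence on which $\psi$ converges and $r\to r_0$. Since $\kappa$ is bounded, the singlet weight of $\rho$ tends to zero. The limit of $\psi$ is therefore exchange invariant, and \eqref{eq:cmi} gives $\lim S(\psi)\ge h(r_0)$. If $r_0>0$, then \eqref{eq:gibbs} would give
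\[
 \liminf\kappa^2\ge\sup_\theta\Bigl[\theta r_0-\ln\frac{1+2\cosh\theta}3\Bigr]
 >\sup_\theta\,[\theta r_0-\ln\cosh\theta]=\ln2-h(r_0),
\]
contrary to \eqref{eq:apriori}. Thus $r_0=0$ and $\kappa\to0$. By Lemma~\ref{lem:endpoint}, we may assume $\psi\to\psi_L$.

For $n=1$, the quantity $r$ in Lemma~\ref{lem:second} is the Bloch length of one marginal. Taking $\theta=3r/2$ in \eqref{eq:gibbs} gives $\kappa^2\ge(\frac34-o(1))r^2$. Combining this with \eqref{eq:tail}, \eqref{eq:crude}, and \eqref{eq:apriori}, we eventually have
\[
 \kappa^2+t\ln\frac1{2t}\le\tfrac34\kappa^2+O(f^2+t^2).
\]
Hence $\kappa=O(f)$, $r=O(f)$, and $t=o(f^2)$. Finally, \eqref{eq:fine} yields
\[
 S(\psi)+\kappa^2\ge\ln2-\tfrac12(r+6f)^2+\tfrac34r^2-o(f^2)
 =\ln2-54f^2+\tfrac14(r-12f)^2-o(f^2).\qedhere
\]
\end{proof}

Propositions~\ref{prop:damping}, \ref{prop:70}, and~\ref{prop:lower}, with subadditivity of $\EP$, prove Theorem~\ref{thm:werner}.

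\section{Discussion}\label{sec:discussion}

No block length computes $\EPr$ on all two-qubit states, and additivity up to any prescribed block length does not certify asymptotic additivity. The single-letter ensemble bound does not compute $\EPr$ either. Near $W(0)$, every fixed block length saves the same amount as one copy to leading order. The ensemble bound saves three times as much, and the true saving is larger still. Equation~\eqref{eq:18} also shows that the plateau at one bit suggested by the numerics of Ref.~\cite{THLD} is not exact, in agreement with the small deviations reported in Ref.~\cite{CW}.

There is a direct consequence for dense coding. For a pure state on $ABC$, the advantage of dense coding from $C$ to $A$, with arbitrary preprocessing, equals $S(A)-\EP(\rho_{AB})$~\cite{HP}. Purifying $\rho_\varepsilon$ thus gives, for every $n$, a qutrit--qubit state that offers no advantage on up to $n$ copies but a positive advantage on more.

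Several questions remain. Our lower bounds use compactness and give no explicit value for $\varepsilon_n$. We have not shown that a single state fails to attain its regularized value at every block length. We do not know whether the coefficient $80-9\ln3$ is optimal, or whether \eqref{eq:CW} becomes exact when applied to a bounded number of copies. Finally, our Werner results concern small $f$. They do not decide whether two copies reveal nonadditivity in the interval of Ref.~\cite{BKN}.

\appendix

\section{A purification of two correlated pairs}\label{app:dimer}

We prove Lemma~\ref{lem:dimer}. Take $n=2$ and $L=\{1\}$. Enlarge each of the ancillas $C_1,C_2$ by a vector $\ket\ast$. A dot denotes summation over the three Pauli directions. Define
\begin{align*}
 K_A&=\sqrt3\sum_a\sigma_a^{A_1}\otimes\ket\ast\!\bra a_{C_2},&
 O_A&=I+\sqrt f\,K_A+\tfrac32f\,\sigma^{A_1}\!\cdot\sigma^{A_2},\\
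 K_B&=\sqrt3\sum_a\sigma_a^{B_2}\otimes\ket\ast\!\bra a_{C_1},&
 O_B&=I+\sqrt f\,K_B+\tfrac32f\,\sigma^{B_1}\!\cdot\sigma^{B_2}.
\end{align*}
Let $\Psi$ be the normalization of
\begin{equation}\label{eq:Psi}
 O_AO_B\bigl(I+3f\,\sigma^{A_1}\!\cdot\sigma^{B_2}\bigr)\psi_L .
\end{equation}

\subsection{The Schmidt spectrum}

Write $\sigma^{A_1}\!\cdot\sigma^{B_2}\psi_L=\Xi/2$ in the $11$ block. The matrix $\Xi$ is Hermitian, with $\tr\Xi=0$ and $\tr\Xi^2=3$. Since $O_A$ and $O_B$ are local, $\Psi$ has Schmidt rank at most four.

The compression of an operator $G$ on $AA'$ to the Schmidt support is $\sum_P\bra{\psi_L}X_PG\ket{\psi_L}\hat P$. For $P=P_1\otimes P_2$,
\[
 \bra{\psi_L}X_PK_A^\dagger K_A\ket{\psi_L}=\sum_{a,b}\tr(P_1\sigma_a\sigma_b)\bra aP_2^B\ket b .
\]
By \eqref{eq:JT}, this equals $3$ for $P=I$, equals $2$ for $P=\sigma_c\otimes\sigma_c$, and vanishes otherwise. Thus $K_A^\dagger K_A$ compresses to $3I+2\Xi$. By \eqref{eq:phi}, $\sigma^{A_1}\!\cdot\sigma^{A_2}$ compresses to $\Xi/3$. Terms with a single factor $K_A$ or $K_A^\dagger$ change the ancilla sector and compress to zero.

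Hence $O_A^\dagger O_A$ compresses to $G_A=I+3f(I+\Xi)+O(f^2)$. By symmetry, Bob's compression acts on the right as a matrix $G_B$ with the same expansion. The singular values of \eqref{eq:Psi} are those of
\[
 \tfrac12G_A^{1/2}(I+3f\Xi)G_B^{1/2}=\tfrac12\bigl(I+3fI+6f\Xi\bigr)+O(f^2).
\]
The squared norm of \eqref{eq:Psi} is therefore $1+6f+O(f^2)$, and the Schmidt probabilities of $\Psi$ are the eigenvalues of $(I+12f\Xi)/4$, up to $O(f^2)$. This gives
\[
 S(\Psi)=\ln4-\tfrac12\cdot144\cdot3f^2+O(f^3)=\ln4-216f^2+O(f^3).
\]

\subsection{The physical marginal}

The four ancilla sectors contribute separately. Let $F$ exchange the triplet spaces of the two pairs and vanish on their complement. Write $J\cdot T=\sum_aJ_a\otimes T_a$, and similarly for other products.

In the sector $C_2C_1$, the vector \eqref{eq:Psi} is $(I+fO)\psi_L+O(f^2)$. By \eqref{eq:JT}, $O=6J\cdot J+3T\cdot J-3J\cdot T$. Its contribution to the marginal is
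\[
 \tfrac19\Pi\otimes\Pi+\tfrac f9\bigl(12J\cdot J+3T\cdot J-3J\cdot T\bigr)+O(f^2).
\]
The identities $J_aJ_b=\delta_{ab}\Pi-\ket b\!\bra a$ and $\bra aJ_b=i\sum_c\epsilon_{abc}\bra c$ show that $K_A\psi_L$ has marginal
\[
 \sum_{a,b}\sigma_a^AW_0\sigma_b^A\otimes\ket a\!\bra b
 =N\otimes W_0+\tfrac13(\Pi\otimes\Pi-F)-\tfrac13T\cdot J .
\]
Likewise, $K_B\psi_L$ has marginal $W_0\otimes N+\frac13(\Pi\otimes\Pi-F)+\frac13J\cdot T$. Both enter with weight $f$, so all terms containing $T$ cancel. After normalization,
\begin{equation}\label{eq:mu}
 \mu=\tfrac19\bigl[\Pi\otimes\Pi+f(12J\cdot J-6F)\bigr]+f(N\otimes W_0+W_0\otimes N)+O(f^2).
\end{equation}
To leading order, double singlets come only from $fK_AK_B\psi_L$. Their amplitude is
\[
 f\sum_{a,b}\bra s\sigma_a^A\ket b\bra s\sigma_b^B\ket a=-3f ,
\]
so their probability is $9f^2+O(f^3)$.

Let $\mu_{\mathrm d}$ be the pinching of $\mu$ by the projectors $N_1,N_2$. Then $\mu-\mu_{\mathrm d}=O(f^2)$, and the four blocks of $\mu_{\mathrm d}$ have eigenvalues of orders $1,f,f,f^2$. The sandwiched R\'enyi divergence of order two bounds the relative entropy~\cite{ML}, so
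\[
 D(\mu\Vert\mu_{\mathrm d})\le\norm{\mu_{\mathrm d}^{-1/4}(\mu-\mu_{\mathrm d})\mu_{\mathrm d}^{-1/4}}_2^2=O(f^{5/2}).
\]
Also $D(\mu\Vert W(f)^{\otimes2})=D(\mu\Vert\mu_{\mathrm d})+D(\mu_{\mathrm d}\Vert W(f)^{\otimes2})$. The last term is $\sum w\,g(\lambda/w)$ over corresponding eigenvalues $\lambda,w$, where $g(x)=x\ln x-x+1$.

On two triplets, \eqref{eq:mu} gives the ratio $1+f(12J\cdot J-6F+2)+O(f^2)$. On total spins $2,1,0$, the operator $J\cdot J$ has eigenvalues $1,-1,-2$, and $F$ has eigenvalues $1,-1,1$. The coefficient of $f$ in the ratio is thus $8,-4,-28$, with multiplicities $5,3,1$. This block contributes
\[
 \frac{f^2}2\cdot\frac{5\cdot64+3\cdot16+784}9+O(f^3)=64f^2+O(f^3).
\]
The blocks with one singlet contribute $O(f^3)$. The double singlet contributes $f^2g(9)+O(f^3)=(18\ln3-8)f^2+O(f^3)$. Adding these terms proves \eqref{eq:dimer}.

\section{The second-order entropy bound}\label{app:second}

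We prove Lemma~\ref{lem:second}. After local unitaries on the ancillas, we may assume that $\psi_L$ is the $L$-split purification of $W_0^{\otimes n}$ nearest to $\psi$. Put $\eta=\psi-\psi_L$ and $\delta=\norm\eta$. Then $\eta$ satisfies (iii) of Lemma~\ref{lem:tangent}.

\subsection{The first estimate}

Pinsker's inequality and the Hellinger bound on relative entropy give
\begin{equation}\label{eq:close}
 \rho-W_0^{\otimes n}=O(f+\kappa),\qquad
 \Bigl|\norm{E\psi}-\sqrt{\Tr EW(f)^{\otimes n}}\Bigr|\le\kappa
\end{equation}
for every projector $E$ on $AB$. We claim that
\begin{equation}\label{eq:delta}
 \delta=O(\sqrt f+\kappa+\sqrt t).
\end{equation}
Otherwise $\sqrt f+\kappa+\sqrt t=o(\delta)$ along a subsequence on which $\eta/\delta$ converges. By \eqref{eq:schur} and \eqref{eq:close}, the limit is a unit vector that satisfies (i)--(iii) and contains no singlet. This contradicts Lemma~\ref{lem:tangent}.

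Apply second-order perturbation theory to the matrix $\psi\psi^\dagger$. Up to an error $O(\norm{\eta_{11}}^2+\delta^3)$, its $d$ largest eigenvalues are those of
\[
 H=\frac Id+\frac{\eta_{11}+\eta_{11}^\dagger}{\sqrt d}+\eta_{21}^\dagger\eta_{21}+\eta_{12}\eta_{12}^\dagger .
\]
For $P\ne I$, put $y_P=\Tr\hat PH$, and let $|y|$ be the Euclidean norm of $(y_P)$. Expanding the entropy around the uniform distribution gives
\begin{equation}\label{eq:deficit}
 \ln d-e(\psi)\le\bigl(\tfrac12+o(1)\bigr)\bigl(|y|+O(\norm{\eta_{11}}^2+\delta^3)\bigr)^2 .
\end{equation}
Since $X_P\psi_L=\hat P/\sqrt d$, we have the exact identity
\begin{equation}\label{eq:y}
 y_P=\Tr\rho X_P-\bra\eta X_P\ket\eta+\Tr\hat P\bigl(\eta_{21}^\dagger\eta_{21}+\eta_{12}\eta_{12}^\dagger\bigr).
\end{equation}
Thus $|y|\le r+O(\delta^2)$, and \eqref{eq:delta} proves \eqref{eq:crude}.

\subsection{The limiting deformation}

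Under the additional hypotheses, $\delta=O(\sqrt f)$ and $r=O(f)$. It suffices to prove \eqref{eq:fine} along subsequences on which $\eta/\sqrt f$ converges. The limit $\xi$ satisfies (i)--(iii), so $\xi=\xi_A+\xi_B$. In particular,
\[
 \eta_{11}=o(\sqrt f),\qquad \eta_{21}/\sqrt f\to\xi_A,\qquad \eta_{12}/\sqrt f\to\xi_B .
\]
By \eqref{eq:close}, $\norm{N_i\xi}=1$ and $N_iN_j\xi=0$ for $i\ne j$. The two parts of $\xi$ lie in different ancilla sectors. Hence $\norm{N_i\xi_A}\le1$ and $N_iN_j\xi_A=0$, and likewise for $\xi_B$.

Expand $\xi_A$ as in \eqref{eq:range} and use \eqref{eq:phi}. The condition for $i,j\in L$ removes all strings $Q$ of weight at least two. Write $v_{ia}$ for the coefficient of $\sigma_a$ on site $i$. The condition for $i\in L$ and $j\in R$ places $v_{ia}$ in the triplet space of every pair in $R$. The norm bound becomes
\begin{equation}\label{eq:budget}
 \sum_a\norm{v_{ia}}^2\le3 .
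\end{equation}

Equation~\eqref{eq:y} now reads
\begin{equation}\label{eq:yx}
 y_P=\Tr\rho X_P+f(x_P^A+x_P^B)+o(f),
\end{equation}
where $x_P^A=\Tr\hat P\xi_A^\dagger\xi_A-\bra{\xi_A}X_P\ket{\xi_A}$ and $x_P^B$ is its mirror image. Right multiplication by $\hat P$ sends $Q^A\varphi_L\otimes v$ to $(QP_L)^A\varphi_L\otimes P_R^Bv$. Therefore
\begin{equation}\label{eq:x}
 x_P^A=\sum_{Q,Q'}\tr\bigl([Q,Q']P_L\bigr)\bra{v_Q}P_R^B\ket{v_{Q'}} .
\end{equation}
Two strings of weight at most one commute unless they act on the same site. Thus $x_P^A=0$ unless $P_L$ has weight one. Similarly, $x_P^B=0$ unless $P_R$ has weight one.

If $P$ is $\sigma_c$ on a single site $i\in L$, then $x_P^B=0$ and
\[
 x_P^A=2i\sum_{a,b}\epsilon_{abc}\langle v_{ia}|v_{ib}\rangle .
\]
For each real unit vector $z$, the matrix $(i\sum_c\epsilon_{abc}z_c)_{ab}$ has norm one. By \eqref{eq:budget}, these three numbers therefore form a vector of length at most $6$. The same holds for $i\in R$.

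\subsection{Cancellation of the mixed terms}

It remains to treat strings for which $P_L$ and $P_R$ have weights $k\ge1$ and $l\ge1$. These occur only for $n\ge2$, where $\rho=W(f)^{\otimes n}$. Consider
\[
 Z=Z_L\otimes Z_R,\qquad Z_L=P_L^B-3^{-k}P_L^A,\qquad Z_R=P_R^A-3^{-l}P_R^B .
\]
Its expectation vanishes in both $\rho$ and $W_0^{\otimes n}$. By \eqref{eq:phi},
\begin{equation}\label{eq:Z}
 \bra{\varphi_L}Q^AZ_LQ'^A\ket{\varphi_L}=3^{-k}\tr\bigl([Q,Q']P_L\bigr),
\end{equation}
and the mirrored identity holds on $R$. Taking $Q'=I$ shows that $Z\psi_L$ lies entirely in the $22$ block. It also lies in the ancilla sector $C_RC_L$.

On the other hand, \eqref{eq:schur} and $t=o(f^2)$ give $\eta_{22}=f\sqrt d\,\xi_A\xi_B+o(f)$. The matrix product $\xi_A\xi_B$ lies in the sector $A'_\perp B'_\perp$. Hence $\bra{\psi_L}Z\ket\eta=o(f)$, and $\bra\psi Z\ket\psi=0$ implies
\[
 \bra{\xi_A}Z\ket{\xi_A}+\bra{\xi_B}Z\ket{\xi_B}=0 .
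\]
By \eqref{eq:Z}, only the vectors $v_{ia}$ contribute to the first term. They lie in the triplets on $R$, where $P_R^A$ and $P_R^B$ have equal matrix elements. Comparing with \eqref{eq:x}, and treating $\xi_B$ in the same way, we find
\[
 3^{-k}(1-3^{-l})\,x_P^A+3^{-l}(1-3^{-k})\,x_P^B=0 .
\]
If $k=l=1$, the two coefficients agree, so $x_P^A+x_P^B=0$. Otherwise one of $x_P^A,x_P^B$ is already zero, and this equation forces the other to vanish.

Only strings of weight one therefore contribute to $x^A+x^B$, and $|x^A+x^B|\le6\sqrt n$. Equation~\eqref{eq:yx} gives $|y|\le r+6\sqrt n\,f+o(f)$. The error term inside \eqref{eq:deficit} is $o(f)$, which proves \eqref{eq:fine}.

\end{document}
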